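# MAC Resolvability Without Synchronization: The Limits of Time Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frey, Bjelaković and Stańczak gave resolvability rates for the finite two-user multiple-access channel (MAC) with a fixed pair of input distributions. Synchronous transmitters can improve on these rates by time sharing between pairs that induce the same i.i.d. target. We study how much of this improvement survives when codewords of length $n$ are offset by an unknown delay of at most $D$ symbols. For $1\le D=o(\sqrt n)$, the optimal region is obtained by time sharing only within connected components of the set of such pairs. Under a full-rank condition, no improvement remains if $D\ge\sqrt n$, or if $D\ge1$ and the variational distance must decay exponentially. For general channels in these two settings, with $D=o(n)$, the least symmetric rate is uncomputable. The fixed-input rates approximate it within a factor of 2, and no algorithm guarantees a smaller factor.

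## I. Introduction

### A. Motivation

Two independent transmitters can make the output of a MAC look i.i.d. if each sends a uniformly chosen word from a suitable codebook. In [1], this is proved with exponentially small variational distance, for codebooks drawn from a fixed pair of input distributions.

The resulting rates are not always optimal. When several input pairs induce the target, the transmitters may save randomness by switching from one pair to another in mid-block. They must then switch at the same instant, which is a strong demand on devices that do not communicate. If one of them is a symbol late, one output symbol may have the wrong distribution. A decoder can ignore such a symbol, but it keeps the variational distance bounded away from zero.

We therefore add an unknown delay to the synchronous model of [1] and ask how far the rates of [1] can still be improved.

### B. Literature

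Channel resolvability goes back to Wyner [3] and to Han and Verdú [4]. Its multiple-access version was studied by Steinberg [5] and by Yassaee and Aref [6]. The authors of [1] later showed that the synchronous region for an i.i.d. target is the convex hull of their fixed-input regions [2]. Sultana and Chou [7] attain it with explicit codes for binary inputs. We know of no earlier treatment of resolvability with an unknown delay.

For message transmission, Cover, McEliece and Posner [8] showed that delays of order $o(n)$ cost nothing. With unrestricted delays, the convex hull disappears from the capacity region [9], [10]; see [11] for further delay models. Our results show that the theorem of [8] has no analogue for resolvability.

MAC converses must cope with the dependence created by discarding pairs of codewords. The classical remedy is wringing [12], [13]. Tan [14] and Yavas and Tan [15] pass to product subcodes instead, and [15] obtains sub-Gaussian bounds on cells of such subcodes. Our Lemma 3 is in this spirit. It uses a single expurgation and a self-improving moment inequality, whose Hölder step is familiar from robust mean estimation [16].

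Computing the MAC capacity region is NP-hard [17], and network coding is undecidable [18]. Our reduction uses Post's observation [19] that a deterministic computation may be traversed in both directions without changing its outcome.

### C. Overview and Outline

Let $\mathcal R_{\rm fix}$ be the union of the regions of [1] over all input pairs that induce the target. Let $\mathcal R_{\rm con}$ be obtained by taking a convex hull separately for each connected component of the set of these pairs. For vanishing variational distance, the optimal region is as follows.

| Delay bound | General channels | Under the rank condition of Theorem 5 |
|---|---|---|
| $D=0$ (known [2]) | $\operatorname{conv}\mathcal R_{\rm fix}$ | $\operatorname{conv}\mathcal R_{\rm fix}$ |
| $1\le D=o(\sqrt n)$ | $\mathcal R_{\rm con}$ | $\mathcal R_{\rm con}$ |
| $\sqrt n\le D=o(n)$ | uncomputable | $\mathcal R_{\rm fix}$ |

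If the exponential decay of [1] is required, the last row holds for all $1\le D=o(n)$. All converses apply to arbitrary codebooks.

Section II sets up the model and quotes three known results. Section III contains the theorems and their proofs.

## II. Notation, Definitions and Prerequisites

Logarithms are natural and alphabets are finite. We write $\|\cdot\|_{\rm TV}$ for half the $\ell_1$ norm and $\|\cdot\|$ for the maximum norm.

Fix a channel $W(z|x,y)$ from $\mathcal X\times\mathcal Y$ to $\mathcal Z$ and a target distribution $q$. Let $W(p,r)$ be the output distribution for independent inputs $X\sim p$ and $Y\sim r$. Letters are identified with point masses. Put
$$\mathcal S_\varepsilon:=\{(p,r):\|W(p,r)-q\|_{\rm TV}\le\varepsilon\},\qquad \mathcal S:=\mathcal S_0 .$$
We always assume $\mathcal S\ne\emptyset$. By compactness, every neighborhood of $\mathcal S$ contains $\mathcal S_\varepsilon$ for small $\varepsilon$.

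Define $J=(J_1,J_2,J_3)$ as a function of $(p,r)$ by
$$J_1:=H(q)-H(Z|X),\quad J_2:=H(q)-H(Z|Y),\quad J_3:=H(q)-H(Z|X,Y).$$
These functions are continuous, and convex in each argument separately. On $\mathcal S$ they equal $I_1:=I(X;Z)$, $I_2:=I(Y;Z)$ and $I_3:=I(X,Y;Z)$.

For a pair $R=(R_1,R_2)$ of nonnegative rates, put $R_3:=R_1+R_2$. The region of [1, Corollary 1] is $\mathcal P(p,r):=\{R:R_k\ge J_k(p,r),\ k=1,2,3\}$. We define
$$\mathcal R_{\rm fix}:=\bigcup_{(p,r)\in\mathcal S}\mathcal P(p,r),\qquad \mathcal R_{\rm con}:=\bigcup_{\mathcal K}\operatorname{conv}\bigcup_{(p,r)\in\mathcal K}\mathcal P(p,r),$$
where $\mathcal K$ ranges over the connected components of $\mathcal S$. On $\mathcal S$ we have $J_1+J_2\le J_3$, and the corners $(J_1,J_3-J_1)$ and $(J_3-J_2,J_2)$ of $\mathcal P$ are linear in $J$. Hence
$$R\in\mathcal R_{\rm con}\iff (R_1,R_2,R_3)\text{ dominates a point of }\operatorname{conv}J(\mathcal K)\text{ for some }\mathcal K. \tag{1}$$

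A *code* of length $n$ and rates $R$ consists of two lists of at most $e^{nR_1}$ words in $\mathcal X^n$ and $e^{nR_2}$ words in $\mathcal Y^n$. Independent uniform indices $m_1,m_2$ select the inputs $X^n,Y^n$. Under *delay* $d$, the output $Z_i$ is drawn from $W(\cdot|X_i,Y_{i+d})$, with indices modulo $n$. Let $P^{(d)}$ be the resulting distribution of $Z^n$.

For $0\le D<n$, the *error* of the code is
$$\max_{0\le d\le D}\|P^{(d)}-q^n\|_{\rm TV},$$
and $\varepsilon_n(R;D)$ is its minimum over all codes. Given a sequence $(D_n)$, the *resolvability region* is the closure of the set of $R$ with $\varepsilon_n(R;D_n)\to0$. The *exponential region* is defined in the same way, with exponentially fast convergence.

A *test* is a function $g:\mathcal Z\to\mathbb R$ with mean zero under $q$. We write $g(p,r)$ for its mean under $W(p,r)$. The *marginals* $p_i,r_i$ of a code are the distributions of $X_i,Y_i$. If the error is at most $\varepsilon$, then for all $i$, all $0\le d\le D$ and all tests $g$,
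$$(p_i,r_{i+d})\in\mathcal S_\varepsilon,\qquad |g(p_i,r_{i+d})|\le2\varepsilon\|g\|. \tag{2}$$

The first prerequisite follows by integrating Hoeffding's tail bound.

**Theorem 1 (Hoeffding [20]).** *Let $T$ be a sum of independent centered random variables with values in intervals of lengths $2a_i$, where $\sum_ia_i^2\le1$. Then $\|T\|_\alpha:=(\mathbb E|T|^\alpha)^{1/\alpha}\le2\sqrt\alpha$ for all $\alpha\ge2$.*

**Theorem 2 (see [21, Ch. 5]).** *A semialgebraic set has finitely many connected components. Any two points of a component are joined within it by a continuous semialgebraic path.*

The coordinates of such a path are piecewise monotone, so it has finite length and admits a Lipschitz parametrization. Theorem 2 applies to the compact set $\mathcal S$. In particular, both $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm con}$ are closed.

By a *machine* we mean a deterministic two-counter machine with a third counter that counts its steps. It has a finite set $A$ of states, including distinct states $\mathsf{start},\mathsf{acc},\mathsf{rej}$, and a finite set $E$ of rules. A rule $e$ has a source $e^-$, a target $e^+\ne e^-$, an increment $\Delta(e)\in\{-1,0,1\}^2\times\{1\}$ and a set $N(e)\subseteq\{1,2\}$. We call $e^-$ and $e^+$ *incident* with $e$.

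The rule $e$ leads from the configuration $(e^-,c)$ to $(e^+,c+\Delta(e))$ whenever both vectors lie in $\mathbb N_0^3$ and $c_k=0$ for all $k\in N(e)$. At most one rule applies to each configuration, and none leaves $\mathsf{acc}$ or $\mathsf{rej}$.

By adding states, we may assume that exactly one rule $e_0$ is incident with $\mathsf{start}$ and that it leaves this state. We may also assume that exactly one rule $e_1\ne e_0$ is incident with $\mathsf{acc}$, and that $e_0,e_1$ have $\Delta=(0,0,1)$ and $N=\emptyset$. The machine *accepts* or *rejects* if its run from $(\mathsf{start},0)$ reaches the corresponding state.

**Theorem 3 (Minsky [22], with Kleene's inseparable sets [23]).** *No algorithm terminates on every machine, answers yes on all accepting machines and answers no on all rejecting machines.*

## III. Main Results

**Theorem 4.** *Let $W$ and $q$ be arbitrary.*

*(a) If $R$ is an interior point of $\mathcal R_{\rm con}$, there is a constant $C$ such that $\varepsilon_n(R;D)\le CD/\sqrt n$ for all $1\le D<n$.*

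*(b) If $R\notin\mathcal R_{\rm con}$, then $\liminf_n\varepsilon_n(R;1)>0$.*

*Hence the resolvability region is $\mathcal R_{\rm con}$ whenever $1\le D_n=o(\sqrt n)$.*

For example, take the binary adder channel $Z=X+Y$ and $q=(\frac12,\frac12,0)$. Then $\mathcal S$ has two points, at each of which one input is uniform and the other is zero. The synchronous region is $R_1+R_2\ge\log2$. One symbol of timing uncertainty shrinks it to $\max(R_1,R_2)\ge\log2$.

The remaining lower bounds have a common form. We call $R$ *delay limited* if there is a $c>0$ such that, for all large $n$ and all $1\le D<n$,
$$\varepsilon_n(R;D)\ge\frac{c\,\tau}{\sqrt{\log(e/\tau)}},\qquad \tau:=\min\Big(1,\frac D{\sqrt n}\Big). \tag{3}$$

**Theorem 5.** *Suppose that for every $(p,r)\in\mathcal S$, the distributions $W(p,y)$, $y\in\mathcal Y$, are linearly independent. Then every $R\notin\mathcal R_{\rm fix}$ is delay limited.*

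**Corollary 1.** *Under this assumption, the resolvability region is $\mathcal R_{\rm fix}$ whenever $\liminf D_n/\sqrt n>0$. The exponential region is $\mathcal R_{\rm fix}$ whenever $D_n\ge1$.*

To see that the transition at $\sqrt n$ occurs, take binary alphabets, $W(1|x,y)=(1+x+y)/3$ and uniform $q$. The rank condition holds, and $\mathcal S$ is the segment $p(1)+r(1)=\frac12$. Let $h$ be the binary entropy and $I_0:=\log2-h(1/3)$. The two endpoints of $\mathcal S$ give the rate pairs $(I_0,0)$ and $(0,I_0)$, while $J_3=I_0+p(1)r(1)h(1/3)>I_0$ at all other points.

Thus symmetric rates slightly above $I_0/2$ are interior to $\mathcal R_{\rm con}$ and lie outside $\mathcal R_{\rm fix}$. At these rates, Theorems 4 and 5 show that the optimal error is $\min(1,D/\sqrt n)$, up to a factor $O(\sqrt{\log n})$.

**Theorem 6.** *From a machine and an integer $L\ge2$, one can compute a channel with rational transition probabilities such that, for the uniform target, $\mathcal S\ne\emptyset$ and the following hold.*

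*(a) Every $R\in\mathcal R_{\rm fix}$ satisfies $\max(R_1,R_2)\ge\log L$.*

*(b) If the machine accepts, $R_1=R_2>\frac12\log L+\log2$ and $1\le D_n=o(n)$, then $\varepsilon_n(R;D_n)$ decays exponentially.*

*(c) If the machine rejects, every $R$ with $R_1=R_2<\log L$ is delay limited.*

**Corollary 2.** *Fix a sequence $1\le D_n=o(n)$ and let $\rho$ be the least symmetric rate in the exponential region. Alternatively, assume also $\liminf D_n/\sqrt n>0$ and let $\rho$ be the least symmetric rate in the resolvability region. In both cases,*
$$\rho\le\rho_{\rm fix}\le2\rho,\qquad \rho_{\rm fix}:=\min_{\mathcal S}\max(J_1,J_2,J_3/2).$$
*For no $\delta\in(0,1)$ is there an algorithm that, given rational $W,q$ with $\mathcal S\neq\emptyset$, returns a rational $\hat\rho$ with $\rho\le\hat\rho\le(2-\delta)\rho+1$.*

**Remark 1.** The number $\rho_{\rm fix}$ is computable to any accuracy, because one can decide which cells of a grid meet $\mathcal S$ [21]. So the rates of [1] attain the best approximation factor available to any algorithm.

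**Remark 2.** Theorems 4–6 remain true if the $d$ outputs that wrap around are discarded. Discarding them cannot increase the error. The converses use only pairs $(p_i,r_{i+d})$ with $i+d\le n$, and the proof of Lemma 3 applies unchanged to the shortened output.

**Remark 3.** We do not know whether the logarithm in (3) can be removed. It does not affect any of the regions above.

The proofs rest on three lemmas. The first two are routine.

**Lemma 1 (Covering with varying inputs).** *For each $\delta>0$ there is a $\gamma>0$ such that the following holds for large $n$. Suppose that distributions $p_i,r_i$ satisfy $\frac1n\sum_iI_k(p_i,r_{i+d})\le R_k-\delta$ for all $k$ and all $0\le d\le D$. Then some code of rates $R$ satisfies, for all these $d$,*
$$\|P^{(d)}-Q^{(d)}\|_{\rm TV}\le e^{-\gamma n},\qquad Q^{(d)}:=\prod_{i=1}^nW(p_i,r_{i+d}).$$

The proof is the usual random coding calculation, as in [24], and is given in the appendix. With constant $(p_i,r_i)\in\mathcal S$, the lemma shows that the exponential region contains $\mathcal R_{\rm fix}$ for all delay bounds.

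**Lemma 2 (Bound for the rates; cf. [2]).** *The marginals of a code with error at most $\varepsilon$ satisfy*
$$R_k\ge\frac1n\sum_iJ_k(p_i,r_i)-\varepsilon\log|\mathcal Z|-\frac{\log2}n,\qquad k=1,2,3.$$

*Proof.* Take $d=0$. Maximal coupling and Fano's inequality give $H(Z^n)\ge nH(q)-n\varepsilon\log|\mathcal Z|-\log2$. Moreover,
$$nR_1\ge I(X^n;Z^n)\ge H(Z^n)-\sum_iH(Z_i|X_i).$$
The cases $k=2,3$ are the same. ∎

The bound (2) is too weak to control a sum over many positions. The third lemma gains a factor of almost $\sqrt n$ and keeps the transmitters independent.

Call a linear space $\mathcal G$ of tests *$K$-tame at $(p,r)$* if for every $g\in\mathcal G$ and all $x,y$ there are $g'_x,g''_y,g'''_{x,y}\in\mathcal G$, depending only on the indicated letters and of norm at most $K\|g\|$, such that
$$g(x,y)=g'_x(p,y)+g''_y(x,r)+g'''_{x,y}(p,r). \tag{4}$$

**Lemma 3 (Expurgation).** *For each $K\ge1$ there are $C,\varepsilon_0>0$ with the following property. From any code with error at most $\varepsilon\in(0,\varepsilon_0]$, one can delete words so that the remaining code has error at most $C\varepsilon$ and its marginals satisfy*
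$$\sum_i|g_i(p_i,r_{i+d})|\le C\varepsilon\sqrt{n\log(1/\varepsilon)}. \tag{5}$$
*This holds for both $d\in\{0,D\}$ and all tests $g_i$ such that $\|g_i\|\le1$ and $g_i$ lies in a space $\mathcal G_i$ that is $K$-tame at $(p_i,r_{i+d})$.*

*Proof.* Put $\eta:=(6K)^{-2}$ and $\varepsilon_0:=\eta/8$. For the original code, define $\theta_d:=\min(1,q^n/P^{(d)})$ on the support of $P^{(d)}$, and let
$$w_d(m_1,m_2):=\mathbb E[1-\theta_d(Z^n)\mid m_1,m_2]$$
under delay $d$. Then $\mathbb Ew_d=\|P^{(d)}-q^n\|_{\rm TV}\le\varepsilon$.

For $j=1,2$, delete every $m_j$ with $\mathbb E[w_0+w_D\mid m_j]>\eta/2$. By Markov's inequality, each codebook loses a fraction of at most $4\varepsilon/\eta\le\frac12$. The new error is therefore at most $C_1\varepsilon$, where $C_1:=1+8/\eta$.

Fix $d\in\{0,D\}$ and write $\theta:=\theta_d(Z^n)$. From now on, expectations refer to the new code, whose output distribution we call $P'$. The probability of each index has at most doubled, so
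$$\mathbb E[1-\theta\mid m_j]\le\eta\quad(j=1,2),\qquad \theta_dP'\le4q^n. \tag{6}$$

Fix the spaces $\mathcal G_i$ and $\alpha\ge2$. Let $\mathcal T$ be the set of statistics $T=\sum_ig_i(Z_i)$ with $g_i\in\mathcal G_i$ and $\sum_i\|g_i\|^2\le1$. We bound each of the finite numbers
$$\Lambda:=\sup_{T\in\mathcal T}\|T\|_\alpha,\qquad \lambda:=\sup_{T\in\mathcal T}\max_{j=1,2}\big\|\mathbb E[T\mid m_j]\big\|_\alpha$$
in terms of the other.

Theorem 1 applied under $q^n$, together with (6), gives $\|\theta T\|_\alpha\le4^{1/\alpha}\cdot2\sqrt\alpha\le4\sqrt\alpha$. By the conditional Hölder inequality and (6),
$$\big|\mathbb E[(1-\theta)T\mid m_j]\big|\le\eta^{1-1/\alpha}\,\mathbb E\big[|T|^\alpha\mid m_j\big]^{1/\alpha}.$$
Consequently,
$$\lambda\le4\sqrt\alpha+\sqrt\eta\,\Lambda. \tag{7}$$

For the other direction, let $F:=\mathbb E[T\mid m_1,m_2]=\sum_ig_i(X_i,Y_{i+d})$. Theorem 1, applied conditionally on both indices, gives $\|T-F\|_\alpha\le2\sqrt\alpha$. By (4),
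$$F=\sum_ig'_{i,X_i}(p_i,Y_{i+d})+\sum_ig''_{i,Y_{i+d}}(X_i,r_{i+d})+\sum_ig'''_{i,X_i,Y_{i+d}}(p_i,r_{i+d}).$$
For each fixed value of $m_1$, the first sum equals $K\,\mathbb E[T'\mid m_2]$ for some $T'\in\mathcal T$. Since the indices are independent, this sum has $L^\alpha$ norm at most $K\lambda$. The second sum is treated symmetrically. For fixed values of both indices, the third sum equals $K\,\mathbb ET''$ for some $T''\in\mathcal T$, so its modulus is at most $K\lambda$. Hence
$$\Lambda\le2\sqrt\alpha+3K\lambda. \tag{8}$$

As $3K\sqrt\eta=\frac12$, (7) and (8) give $\Lambda\le28K\sqrt\alpha$. Every $T\in\mathcal T$ has mean zero under $q^n$, so Hölder's inequality yields
$$|\mathbb ET|\le\sum_{z^n}|P'-q^n|\,|T|\le(2C_1\varepsilon)^{1-1/\alpha}(\Lambda+2\sqrt\alpha).$$
Choose $\alpha=\log(1/\varepsilon)$. Applying this bound to the tests $\pm g_i/\sqrt n$, with signs that make all their means nonnegative, proves (5). ∎

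*Proof of Theorem 4.* (a) By (1), there are finitely many points of one component $\mathcal K$ such that a weighted average of $J_k$ over them is strictly below $R_k$ for every $k$, with the same weights. By Theorem 2, there is a Lipschitz loop $\ell:\mathbb R/\mathbb Z\to\mathcal K$ through these points. We let it rest at them for almost all of the time, in proportion to the weights. Then $\int_0^1J_k(\ell(t))\,dt<R_k$ for every $k$.

Set $(p_i,r_i):=\ell(i/n)$. By enlarging $C$, we may assume that $n$ is large and $D\le\sqrt n$. Uniform continuity of $I_k$ then gives the hypothesis of Lemma 1 with a fixed $\delta>0$. It remains to compare $Q^{(d)}$ with $q^n$.

Put $q_i:=W(p_i,r_{i+d})$, so that $\|q_i-q\|=O(D/n)$. If $q(z)>0$, then $(\sqrt{q_i(z)}-\sqrt{q(z)})^2=O(D^2/n^2)$. If $q(z)=0$, the same bound follows from the bilinear identity
$$W(p_i,r_{i+d})+W(p_{i+d},r_i)=2q-W(p_i-p_{i+d},\,r_i-r_{i+d}),$$
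because both terms on the left are nonnegative. The Hellinger bound for product distributions now gives
$$\|Q^{(d)}-q^n\|_{\rm TV}^2\le\sum_i\sum_z\big(\sqrt{q_i(z)}-\sqrt{q(z)}\big)^2=O(D^2/n).$$
The term $e^{-\gamma n}$ from Lemma 1 is absorbed because $D\ge1$.

(b) Suppose that along a subsequence there are codes with $D=1$ and errors $\varepsilon\to0$. Consider the polygonal path through their marginals,
$$(p_1,r_1),\ (p_1,r_2),\ (p_2,r_2),\ (p_2,r_3),\ \dots,\ (p_n,r_n).$$
Its vertices lie in $\mathcal S_\varepsilon$ by (2). Only one argument of $W$ changes along each edge, so the whole path lies in $\mathcal S_\varepsilon$.

The finitely many components of $\mathcal S$ have positive distances from each other. Being connected, the path stays within $o(1)$ of a single component $\mathcal K$, which we may take to be the same along a further subsequence. Lemma 2, the compactness of $\operatorname{conv}J(\mathcal K)$ and (1) give $R\in\mathcal R_{\rm con}$. ∎

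The two remaining converses start in the same way. If $R$ is not delay limited, then along some sequence of pairs $(n,D)$ with $n\to\infty$ there are codes with error at most
$$\varepsilon=c_n\tau/\sqrt{\log(e/\tau)},\qquad 0<c_n\to0.$$
Since $\log(1/\varepsilon)\le(2+\log(1/c_n))\log(e/\tau)$, we have $\varepsilon\sqrt{\log(1/\varepsilon)}=o(\tau)$. For any fixed $K$, Lemma 3 therefore supplies codes of rates $R$ and error $o(1)$ such that
$$\sum_i|g_i(p_i,r_{i+d})|=o(D),\qquad d\in\{0,D\}, \tag{9}$$
for all uniformly bounded tests $g_i$ from spaces that are $K$-tame at $(p_i,r_{i+d})$.

*Proof of Theorem 5.* The matrix with rows $W(p,y)$ has a continuous right inverse on a neighborhood of $\mathcal S$. By compactness, there are $K\ge1$ and $\varepsilon_1>0$ with the following property. For every $(p,r)\in\mathcal S_{\varepsilon_1}$ and every $u:\mathcal Y\to\mathbb R$, there is a test $g_u$ with $\|g_u\|\le K\|u\|$ such that $g_u(p,y)-u(y)$ does not depend on $y$. The additive constant comes from centering $g_u$ under $q$.

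Given a test $g$ and a letter $x$, apply this to $u=g(x,\cdot)$ and call the result $g'_x$. Averaging over $y\sim r$ identifies the constant and gives
$$g(x,y)=g'_x(p,y)+g(x,r)-g'_x(p,r).$$
So the space of all tests is $K$-tame throughout $\mathcal S_{\varepsilon_1}$.

Suppose $R$ is not delay limited, and take codes as in (9). The choice $u=\operatorname{sign}(r_{i+d}-r_i)$ gives a test $g_i$ of norm at most $K$ with
$$\|r_{i+d}-r_i\|_1=g_i(p_i,r_{i+d})-g_i(p_i,r_i).$$
By (2), this is $o(1)$, uniformly in $i$ and $d\le D$. By (9),
$$\sum_{i\le n-D}\|r_{i+D}-r_i\|_1=o(D).$$
Some residue class modulo $D$ contributes $o(1)$ to this sum, and every position is within distance $D$ of that class. It follows that $\max_i\|r_i-r_1\|_1=o(1)$.

Let $\bar p:=\frac1n\sum_ip_i$. Then $W(\bar p,r_1)\to q$. Lemma 2, continuity and convexity in $p$ give $R_k\ge J_k(\bar p,r_1)-o(1)$. Any limit point of $(\bar p,r_1)$ shows that $R\in\mathcal R_{\rm fix}$. ∎

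Corollary 1 follows from Theorem 5 and Lemma 1.

*Proof of Theorem 6.* A switch of input distributions is harmless under a delay if only one transmitter makes it. We build a channel on which a sequence of such switches carries out a computation.

**The channel.** Let
$$\mathcal X:=A\times\{0,1,2,3\}\times\{1,\dots,L\},\qquad \mathcal Y:=E\times\{0,1,2,3\}\times\{1,\dots,L\}.$$
Write $p(a)$, $p(a,k)$, $r(e)$ and $r(e,k)$ for marginals on the leading components. Counter values will be stored as the ratios $p(a,k)/p(a,0)$ and $r(e,k)/r(e,0)$.

Put $\sigma(e^-,e):=0$ and $\sigma(e^+,e):=\Delta(e)$. Let $\mathcal F$ be the following list of functions $f(p,r)$.

- (F1) $p(a)r(e)$, for $a$ not incident with $e$.
- (F2) $p(\mathsf{start},k)$ for $k=1,2,3$, and $r(e,k)$ for $k\in N(e)$.
- (F3) $p(a,k)r(e,0)-p(a,0)r(e,k)-\sigma_k(a,e)\,p(a,0)r(e,0)$, for $a$ incident with $e$ and $k=1,2,3$.

Each of them is the mean under $p\times r$ of a function $f(x,y)\in\{-1,0,1\}$.

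The output is $Z=(f,S,U_1,U_2)$, generated with independent randomness as follows.

- The function $f$ is uniform on $\mathcal F$, and given $f$, the sign $S\in\{-1,1\}$ has mean $f(x,y)$.
- $U_1$ is uniform on $\{1,\dots,L\}$ if the state in $x$ is $\mathsf{start}$. Otherwise it is the last component of $x$.
- $U_2$ is uniform on $\{1,\dots,L\}$ if the rule in $y$ is $e_1$. Otherwise it is the last component of $y$.

For $f\in\mathcal F$, let $g_f(z)$ equal $|\mathcal F|S$ if the first component of $z$ is $f$, and zero otherwise. This is a test, and $g_f(p,r)=f(p,r)$. In particular, all $f\in\mathcal F$ vanish on $\mathcal S$. Conversely, $(p,r)\in\mathcal S$ if they all vanish and the last component of each input is uniform and independent of the others.

For a configuration $(a,c)$, let $p_{a,c}$ have first component $a$, second component distributed proportionally to $(1,c_1,c_2,c_3)$, and an independent uniform last component. Define $r_{e,c}$ in the same way. If the run of the machine applies $e$ at counter values $c$, then (F1)–(F3) vanish at both
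$$(p_{e^-,c},\,r_{e,c})\quad\text{and}\quad(p_{e^+,c+\Delta(e)},\,r_{e,c}). \tag{10}$$
These pairs therefore lie in $\mathcal S$. The first step always exists, so $\mathcal S\ne\emptyset$.

**Part (a).** We have $H(Z|X)\le H(U_1|X)+\log(|\mathcal Z|/L)$, and likewise for $Y$ and $U_2$. Thus, for all $(p,r)$,
$$J_1\ge(1-p(\mathsf{start}))\log L,\qquad J_2\ge(1-r(e_1))\log L. \tag{11}$$
On $\mathcal S$, (F1) gives $p(\mathsf{start})r(e_1)=0$, which proves (a).

**Part (b).** List the pairs (10) along the accepting run. Consecutive pairs in this finite list differ in only one of their two entries.

At the first pair, $U_1$ is pure noise and $U_2$ is uniform and independent of $X$. Hence $J_1\le\log2$ and $J_2\le J_3\le\log(2L)$ there. At the last pair, symmetrically, $J_2\le\log2$ and $J_1\le J_3\le\log(2L)$.

Assign pairs to the $n$ cyclic positions by going through the list and back. Use each intermediate pair for $D_n$ consecutive positions in each direction, and each of the two end pairs for $n/2-o(n)$ positions. For $d\le D_n$, the positions $i$ and $i+d$ carry equal or consecutive pairs, so $(p_i,r_{i+d})$ is one of these two pairs. Hence $Q^{(d)}=q^n$ exactly.

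The averages of $I_1$ and $I_2$ are at most $\frac12\log L+\log2+o(1)$, and the average of $I_3$ is at most $\log(2L)+o(1)$, uniformly in $d$. Lemma 1 proves (b).

**Part (c).** Let $\Gamma$ be the set of configurations connected to $(\mathsf{start},0)$ by steps taken forwards or backwards. By determinism, the run from every member of $\Gamma$ ends in the same configuration $(\mathsf{rej},c^*)$. So no member of $\Gamma$ has state $\mathsf{acc}$. Because of the third counter, each of these runs has at most $c_3^*$ steps. All counters in $\Gamma$ are therefore bounded by $B:=2\|c^*\|$.

Suppose that $R_1=R_2<\log L$ and that $R$ is not delay limited. Set
$$\kappa:=\frac{1-R_1/\log L}{2|A||E|},\qquad \beta:=\frac\kappa{3B+11},\qquad K:=\beta^{-2},$$
and take codes as in (9). By Lemma 2 and (11), for large $n$ there are positions $i,j$ with
$$p_i(\mathsf{start})\ge\kappa,\qquad r_j(e_1)\ge\kappa.$$
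We will extract an accepting computation from a walk between these two marginals.

Call a function $f$ in (F3), belonging to $a$ and $e$, *active* at $(p,r)$ if $p(a,0)\ge\beta$ and $r(e,0)\ge\beta$. In that case, let $\mu(x)$ be the indicator that $x$ begins with $(a,0)$, divided by $p(a,0)$. Let $\nu(y)$ be the indicator that $y$ begins with $(e,0)$, divided by $r(e,0)$. Expanding both sides verifies that
$$f(x,y)=\mu(x)f(p,y)+\nu(y)f(x,r)-\mu(x)\nu(y)f(p,r).$$
So the span of $g_f$ is $K$-tame wherever $f$ is active.

Call $(p_l,r_{l+d})$ a *link* if $0\le d\le D$ and $l+d\le n$. Its *defect* is the sum of $|f(p_l,r_{l+d})|$ over the active $f$. By (2), every $f\in\mathcal F$ is $o(1)$ on all links, uniformly. Now apply (9) to each $f$ in (F3), using the zero test where $f$ is inactive. This shows that the links with $d\in\{0,D\}$ have total defect $o(D)$.

Hence, for some $1\le l\le D$, the chain
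$$r_l,\ p_l,\ r_{l+D},\ p_{l+D},\ r_{l+2D},\ \dots$$
has total defect $o(1)$. Every marginal is at most three links away from this chain. So there is a walk $\pi_0=p_i,\pi_1,\dots,\pi_m=r_j$ along links whose defects $b_0,\dots,b_{m-1}$ sum to $o(1)$.

Label each $\pi_t$ with a state or rule to which it gives mass at least $\kappa$, choosing $\mathsf{start}$ for $\pi_0$ and $e_1$ for $\pi_m$. For large $n$, consecutive labels are incident, since otherwise (F1) would give $\kappa^2=o(1)$.

Let $v_{t,k}$ be the mass that $\pi_t$ gives to its label together with second component $k$. Thus $\sum_{k=0}^3v_{t,k}\ge\kappa$. When $v_{t,0}>0$, put $\xi_t:=(v_{t,1},v_{t,2},v_{t,3})/v_{t,0}$.

Define integer vectors $c_t$ starting from $c_0:=0$. Subtract $\sigma(a,e)$ when the label passes from a state $a$ to a rule $e$, and add $\sigma(a,e)$ when it passes from $e$ to $a$. In either case, the functions (F3) for the labels at $t$ and $t+1$ are, up to sign,
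$$v_{t+1,k}v_{t,0}-v_{t+1,0}v_{t,k}-(c_{t+1,k}-c_{t,k})\,v_{t,0}v_{t+1,0},\qquad k=1,2,3. \tag{12}$$

We claim that for large $n$ and all $t$:

1. $v_{t,0}\ge\beta$;
2. $\|\xi_t-c_t\|\le\|\xi_0\|+\beta^{-2}\sum_{s<t}b_s\le\frac14$;
3. if the label of $\pi_t$ is a state $a$, then $(a,c_t)\in\Gamma$.

By (F2), $v_{0,k}=o(1)$ for $k\ge1$. This gives the claim for $t=0$, with $\xi_0=o(1)$. It also gives the second inequality in item 2 for all $t$.

Assume the claim up to $t$. Item 3 at $t$ or $t-1$ gives $\|c_t\|\le B+1$, so $\|\xi_t\|\le B+2$. The expression (12) is $o(1)$. Dividing it by $v_{t,0}\ge\beta$ gives $v_{t+1,k}\le(B+3)v_{t+1,0}+o(1)$, and hence
$$\kappa\le(3B+10)\,v_{t+1,0}+o(1).$$
The error term does not depend on $t$, so item 1 holds at $t+1$. The functions (12) are therefore active. Dividing them by $v_{t,0}v_{t+1,0}$ gives
$$\|(\xi_{t+1}-c_{t+1})-(\xi_t-c_t)\|\le b_t/\beta^2,$$
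which proves item 2.

For item 3, let the labels at $t-1,t,t+1$ be $a,e,a'$. The integer vectors $c_{t-1},c_t,c_{t+1}$ are within $\frac14$ of nonnegative vectors, so they are nonnegative. For $k\in N(e)$, (F2) and item 1 give $\xi_{t,k}=o(1)$, so $c_{t,k}=0$. If $a=a'$, then $(a,c_{t-1})=(a',c_{t+1})$. Otherwise these configurations are $(e^-,c_t)$ and $(e^+,c_t+\Delta(e))$ in some order, and a valid step joins them. In both cases $(a',c_{t+1})\in\Gamma$, which completes the induction.

The last label is $e_1$. By item 3 at $m-1$, the set $\Gamma$ contains a configuration whose state is incident with $e_1$. Since $e_1$ applies at all counter values, $\Gamma$ contains a configuration with state $\mathsf{acc}$. This contradiction proves (c). ∎

*Proof of Corollary 2.* Lemma 1 gives $\rho\le\rho_{\rm fix}$. By Theorem 4(b), $(\rho,\rho)\in\operatorname{conv}\mathcal R_{\rm fix}$, so some point of $\mathcal R_{\rm fix}$ has sum rate at most $2\rho$. Hence $(2\rho,2\rho)\in\mathcal R_{\rm fix}$ and $\rho_{\rm fix}\le2\rho$.

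Given $\delta$, choose $L$ and a rational number $\zeta$ such that
$$(2-\delta)\big(\tfrac12\log L+\log2\big)+1<\zeta<\log L.$$
On the channels of Theorem 6, the supposed algorithm would return $\hat\rho<\zeta$ for every accepting machine and $\hat\rho>\zeta$ for every rejecting machine. This contradicts Theorem 3. ∎

## References

[1] M. Frey, I. Bjelaković and S. Stańczak, "MAC resolvability: First and second order results," arXiv:1707.04156.

[2] M. Frey, I. Bjelaković and S. Stańczak, "The MAC resolvability region, semantic security and its operational implications," arXiv:1710.02342.

[3] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[4] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[5] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.

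[6] M. H. Yassaee and M. R. Aref, "Multiple access wiretap channels with strong secrecy," *IEEE Inf. Theory Workshop*, 2010.

[7] R. Sultana and R. A. Chou, "Multiple access channel resolvability codes from source resolvability codes," arXiv:2103.10430.

[8] T. M. Cover, R. J. McEliece and E. C. Posner, "Asynchronous multiple-access channel capacity," *IEEE Trans. Inf. Theory*, 1981.

[9] G. Sh. Poltyrev, "Coding in an asynchronous multiple-access channel," *Probl. Inf. Transm.*, 1983.

[10] J. Y. N. Hui and P. A. Humblet, "The capacity region of the totally asynchronous multiple-access channel," *IEEE Trans. Inf. Theory*, 1985.

[11] L. Farkas and T. Kói, "On capacity regions of discrete asynchronous multiple access channels," *Kybernetika*, 2014.

[12] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, 1981.

[13] O. Kosut, "A second-order converse bound for the multiple-access channel via wringing dependence," arXiv:2007.15664.

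[14] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231.

[15] R. C. Yavas and V. Y. F. Tan, "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352.

[16] J. Steinhardt, M. Charikar and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," *ITCS*, 2018.

[17] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, "Playing games with multiple access channels," arXiv:1909.02479.

[18] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[19] E. L. Post, "Recursive unsolvability of a problem of Thue," *J. Symbolic Logic*, 1947.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

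[21] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[22] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[23] S. C. Kleene, *Introduction to Metamathematics*, North-Holland, 1952.

[24] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, 2011.

## Appendix

*Proof of Lemma 1.* Draw $M_1:=\lfloor e^{nR_1}\rfloor$ words from $\prod_ip_i$ and $M_2:=\lfloor e^{nR_2}\rfloor$ words from $\prod_ir_i$, all independently. With $M_3:=M_1M_2$, we have $M_k\ge e^{nR_k}/4$ for every $k$.

Fix $d$. Let $\imath_1,\imath_2,\imath_3$ be the information densities between $Z^n$ and, respectively, $X^n$, $Y^n$ and $(X^n,Y^n)$ under these product inputs. Each is a sum of $n$ independent single-letter densities.

Condition on the two transmitted words and the output, and apply Jensen's inequality to the average over all other words. For $0<s\le\frac12$, this gives
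$$\mathbb E\,D_{\rm KL}(P^{(d)}\|Q^{(d)})\le\mathbb E\log\Big(1+\sum_{k=1}^3\frac{e^{\imath_k}}{M_k}\Big)\le\frac1s\sum_{k=1}^3M_k^{-s}\,\mathbb Ee^{s\imath_k}.$$

Every single-letter density $\imath$ satisfies $\mathbb Ee^{\imath}\le|\mathcal Z|$ and $\mathbb Ee^{-\imath}\le1$. From $e^{su}\le1+su+4s^2e^{|u|}$ we obtain
$$\mathbb Ee^{s\imath}\le\exp\big(s\,\mathbb E\imath+4(|\mathcal Z|+1)s^2\big).$$
Therefore
$$\mathbb E\,D_{\rm KL}(P^{(d)}\|Q^{(d)})\le\frac{12}s\exp\Big(-n\big(s\delta-4(|\mathcal Z|+1)s^2\big)\Big).$$
For small fixed $s$, this decays exponentially. By Pinsker's inequality, so does $\mathbb E\sum_{d=0}^D\|P^{(d)}-Q^{(d)}\|_{\rm TV}$, since the sum has at most $n$ terms. Some realization of the codebooks does at least as well as this expectation. ∎
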